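# Symmetric Continuous Representations via Cramer's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric pattern design needs representations that are continuous, exactly invariant and expressive. Lin et al. (2026) obtain them for a planar group $G$ by combining $[W_a:G]$ fixed basis functions with coefficients invariant under an affine reflection supergroup $W_a$. However, the proof of their approximation theorem passes through multiplicative invariant theory and Cohen–Macaulay rings. We prove the theorem with one triangular matrix, Cramer's rule and dominated convergence. The proof gives explicit trigonometric bases, explicit coefficients and an exact error formula, in every dimension and for every crystallographic supergroup. We also give short proofs that reflection supergroups always exist in dimensions two and three, and can fail to exist in every higher dimension.

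## 1. Introduction

Ornaments, paper-cuttings and lattice materials are often designed with a prescribed planar symmetry. For a group generated by reflections, a continuous symmetric function is easily obtained by folding the plane onto one chamber. Lin et al. (2026) extend this idea to every planar group $G$. They place $G$ inside an affine reflection group $W_a$ and use the representation
$$
\sum_{i=1}^{r}h_i(\mathbf x)\,\eta_i(\mathbf x),\qquad r=[W_a:G],\tag{1}
$$
with fixed $G$-invariant bases $\eta_i$ and continuous $W_a$-invariant coefficients $h_i$. Their main theorem says that (1) approximates every continuous $G$-invariant function in $L^2$.

However, their route to this analytic statement is algebraic. They first show that the $G$-invariant trigonometric polynomials form a free module of rank $r$ over the $W_a$-invariant ones. This takes the structure theorem for Weyl-invariant Laurent polynomials, its real form, Cohen–Macaulay descent, a freeness criterion and Galois theory.

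We show that none of these is needed. Evaluating (1) at $r$ symmetry-related points gives $r$ linear equations for the $r$ numbers $h_i(\mathbf x)$. Cramer's rule solves them, and the solution is automatically $W_a$-invariant. It remains to make the determinant nonzero at a single point and to regularize the division.

Our results are as follows.

(i) **Approximation:** an elementary proof of the main theorem in every dimension, with the same number of bases, which are again trigonometric polynomials.

(ii) **Embedding:** short proofs of the accompanying existence and non-existence theorems for $W_a$.

(iii) **Complements:** a test that decides which bases work, the minimality of $r$, and a version in the uniform norm. These are not used in (i) or (ii).

**Organization.** Section 2 fixes notation. Section 3 states the theorems, and Section 4 describes the bases. Appendix A discusses earlier work, and Appendix B treats the embedding. The whole proof of the main theorem is Appendix C.1, which needs only Section 2.

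## 2. Preliminaries

**Crystallographic groups.** We call a discrete group $G$ of isometries of $\mathbb R^n$ **crystallographic** if its translations form a lattice $T(G)$ of rank $n$, and **planar** if also $n=2$. Its linear parts form the **point group** $P(G)\cong G/T(G)$. This group is orthogonal and preserves $T(G)$, so it is finite. An **affine reflection group** is a crystallographic group generated by orthogonal reflections in affine hyperplanes.

We fix a basis $\mathbf a_1,\dots,\mathbf a_n$ of $T(G)$ and write $\Omega$ for the closed unit cell it spans. The reciprocal basis is defined by $\langle\mathbf a_k,\mathbf b_l\rangle=2\pi\delta_{kl}$. We also fix representatives $g_1,\dots,g_m$ of $G/T(G)$.

**Symmetric functions.** Let $C_G(\mathbb R^n)$ be the space of continuous real functions with $f\circ g=f$ for all $g\in G$. A **trigonometric polynomial** is a finite real linear combination of functions $\cos\langle\mathbf k,\mathbf x\rangle$ and $\sin\langle\mathbf k,\mathbf x\rangle$. This class is closed under products and affine substitutions. We use the standard fact that a real-analytic function on $\mathbb R^n$ that is nonzero at one point is nonzero almost everywhere (see Mityagin, 2020).

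**Coset determinants.** Let $G\le K$ be crystallographic groups in $\mathbb R^n$. The index $r=[K:G]$ is finite because $[K:T(K)]$ and $[T(K):T(G)]$ are. Write
$$
K=Gw_1\sqcup\dots\sqcup Gw_r,\qquad w_1=\mathrm{id}.
$$
The **coset determinant** of $f_1,\dots,f_r\in C_G(\mathbb R^n)$ is the continuous function
$$
D[f_1,\dots,f_r](\mathbf x)=\det\big(f_i(w_j\mathbf x)\big)_{i,j=1}^r .
$$

## 3. Symmetric Continuous Representations

### 3.1. Representations for Subgroups of Index Two

The mechanism is already visible when $r=2$.

**Example 3.1 (The group $p2$).** Let $p2$ be generated by $\mathbb Z^2$ and the half-turn about the origin. Adjoining the mirror $(x,y)\mapsto(-x,y)$ gives $p2mm$. Split a continuous $p2$-invariant function into its even and odd parts under this mirror, $f=f_++f_-$, and put $\eta=\sin2\pi x\,\sin2\pi y$.

The part $f_+$ is $p2mm$-invariant. So is $f_-/\eta$ where it is defined, since the numerator and denominator change sign together. This quotient may be unbounded, so we replace it by the continuous function $h=\eta f_-/(\eta^2+\delta)$ with $\delta>0$. Then
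$$
f-(f_+\cdot1+h\cdot\eta)=\frac{\delta}{\eta^2+\delta}\,f_-,
$$
which tends to zero in $L^2(\Omega)$ as $\delta\to0$.

For a general group, three questions arise. (i) **Supergroup:** What replaces $p2mm$? (ii) **Coefficients:** What replaces the quotient $f_-/\eta$? (iii) **Bases:** What replaces the pair $1,\eta$? Section 3.2 answers the first two, and Section 4 answers the third.

### 3.2. Cramer Decomposition

The first question is settled by the embedding theorem of Lin et al., which we reprove in Appendix B.1.

**Theorem 3.2.** *If $G$ is a crystallographic group in dimension $n=2$ or $3$, then $AGA^{-1}$ lies in an affine reflection group $W_a$ for some $A\in\mathrm{GL}(n,\mathbb R)$.*

We now state the main theorem. The case $K=W_a$ is the approximation theorem of Lin et al. (2026, Sec. 3.2 for the plane and App. C.4 for $\mathbb R^n$).

**Theorem 3.3 (Main theorem).** *Let $G\le K$ be crystallographic groups in $\mathbb R^n$, and let $r=[K:G]$. There are $G$-invariant trigonometric polynomials $\eta_1=1,\eta_2,\dots,\eta_r$ with the following property. For every $f\in C_G(\mathbb R^n)$ and every $\epsilon>0$, some $h_1,\dots,h_r\in C_K(\mathbb R^n)$ satisfy*
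$$
\int_\Omega\Big|f(\mathbf x)-\sum_{i=1}^r h_i(\mathbf x)\,\eta_i(\mathbf x)\Big|^2\,d\mathbf x<\epsilon.\tag{2}
$$

The coefficients are explicit. Put $D=D[\eta_1,\dots,\eta_r]$, and let $D_i$ be the same determinant with $f$ in place of $\eta_i$. We take
$$
h_i=\frac{D\,D_i}{D^2+\delta},
$$
and the pointwise error is exactly $\delta f/(D^2+\delta)$. The proof is in Appendix C.1.

### 3.3. General Theory in $\mathbb R^n$

Theorems 3.2 and 3.3 together give the representation (1), after a linear change of coordinates, for every planar group and every space group. As Lin et al. found, the restriction on the dimension in Theorem 3.2 is necessary. Appendix B.2 shows this with a single example.

**Theorem 3.4.** *For every $n\ge4$, some crystallographic group in $\mathbb R^n$ has no linear conjugate inside an affine reflection group.*

Reflections play no part in Theorem 3.3. They do provide a continuous folding map, with which similar linear algebra controls the error at every point (Appendix C.3).

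**Proposition 3.5.** *If $K$ is an affine reflection group, there are fixed $\eta_1,\dots,\eta_r\in C_G(\mathbb R^n)$ such that the sums $\sum_i h_i\eta_i$ with $h_i\in C_K(\mathbb R^n)$ are uniformly dense in $C_G(\mathbb R^n)$.*

## 4. Computation of Basis

One recipe serves all groups. We choose a point $\mathbf p$ with trivial stabilizer in $K$, and let $\eta_i$ vanish exactly on the $G$-orbits of $w_1\mathbf p,\dots,w_{i-1}\mathbf p$. Equation (3) in Appendix C.1 writes such a function as a product of sums of cosines.

Bases of lower degree are preferable in practice. Any candidate can be tested by the following criterion, proved in Appendix C.2.

**Proposition 4.1.** *A family $\eta_1,\dots,\eta_r\in C_G(\mathbb R^n)$ has the approximation property of Theorem 3.3 if and only if $D[\eta_1,\dots,\eta_r]\neq0$ almost everywhere. No family of fewer than $r$ functions in $C_G(\mathbb R^n)$ has this property.*

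For trigonometric polynomials, one nonzero value of the determinant is therefore enough. The table applies the test to three bases listed by Lin et al. (2026, App. G), with their choices of $W_a$. Here $c_1,s_1$ are the cosine and sine of $2\pi x$, and $c_2,s_2$ are those of $2\pi y$.

| $G$ | Bases | Representatives $w_j$ | $\pm D$ |
|---|---|---|---|
| $p1$ | $1,\ s_1,\ s_2,\ s_1s_2$ | $(\pm x,\pm y)$ | $16s_1^2s_2^2$ |
| $pg$ | $1,\ s_1c_2,\ s_1s_2,\ c_2s_2$ | $(\pm x,\pm y)$ | $16s_1^2c_2^2s_2^2$ |
| $p4gm$ | $1,\ c_1c_2,\ (c_1-c_2)s_1s_2,\ (c_1-c_2)c_1c_2s_1s_2$ | translations by $\{0,\frac12\}^2$ | $16c_1^2c_2^2s_1^2s_2^2(c_1^2-c_2^2)$ |

## 5. Conclusion

The expressive power of the representation (1) comes from a square linear system that is invertible almost everywhere. This observation proves the approximation theorem without invariant theory, extends it to all crystallographic supergroups, and identifies exactly which bases may be used.

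## A. Background

### A.1. The Original Proofs

**Approximation.** The representation (1), Theorems 3.2 and 3.4, and the case $K=W_a$ of Theorem 3.3 are due to Lin et al. (2026). Theirs is the only earlier proof of that case known to us. It deduces approximation from an exact Hironaka decomposition of invariant trigonometric polynomials. The key input is that a Cohen–Macaulay domain which is finite over a polynomial subalgebra is free over it. Without a grading, the standard proof of this fact uses the Quillen–Suslin theorem.

Our proof bypasses the exact decomposition. We neither use it nor reprove it, and our bases need not be Hironaka bases. Uniform approximation also follows from that decomposition by the Stone–Weierstrass theorem. Proposition 3.5 reaches it directly, with bases that we only claim to be continuous.

**Embedding.** Lin et al. use classification results for maximal finite subgroups of $\mathrm{GL}(n,\mathbb Q)$. They treat $n=7,8$ separately, with Brauer characters for $n=7$. We keep their averaging step, which is classical, but otherwise use textbook facts on finite rotation and reflection groups. Our counterexample is built from one element of their four-dimensional example $\mathrm{Aut}(A_4)$.

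### A.2. Related Techniques

**Determinants of conjugates.** The algebra in Lemma C.2 is classical. The function $D^2$ is the analogue of the discriminant of a basis of a field extension, which is a common denominator for integral elements (Neukirch, 1999, Ch. I, §2). Steinberg (1975) uses such determinants for Weyl groups. Division of antisymmetric functions by the Vandermonde determinant is a familiar instance; see Hutter (2020). Our bases imitate Newton interpolation, and the parameter $\delta$ is Tikhonov regularization. Our contribution is to show that these devices suffice for Theorem 3.3.

**Invariant learning.** Blum-Smith et al. (2024) are closest in spirit. They pass from a group to a finite-index subgroup by discarding a null set, and obtain invariants that separate generic orbits. We instead need a representation that is linear in exactly $r$ bases and has globally continuous coefficients. Liu and Kileel (2026, Prop. 1.1) characterize uniform approximation with polynomial features by solvability on each fiber, and Appendix C.3 rests on the same principle. Invariant kernels for crystallographic groups are studied by Adams and Orbanz (2023).

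## B. Higher Reflectional Symmetry

### B.1. Existence for $n=2,3$

We use the classical list of finite subgroups of $\mathrm{SO}(3)$: each is cyclic, dihedral, or the rotation group of a regular tetrahedron, cube or icosahedron (Artin, 2011, Sec. 6.12).

**Lemma B.1.** *Let $n\in\{2,3\}$, and let a finite group $P\le\mathrm O(n)$ preserve a lattice $L$ of rank $n$. There are linearly independent $\mathbf v_1,\dots,\mathbf v_n\in L$ such that $P$ preserves one of the sets*
$$
\{\pm\mathbf v_1,\dots,\pm\mathbf v_n\},\qquad\{\pm\mathbf v_1,\dots,\pm\mathbf v_n,\pm(\mathbf v_1-\mathbf v_2)\}.
$$

*Proof.* Enlarging $P$, we may assume $-I\in P$. In a basis of $L$, each $B\in P$ is an integer matrix. Hence the kernels and images of $B\pm I$ are spanned by lattice vectors. Also, every rotation in $P$ has integer trace, and so has order $1,2,3,4$ or $6$.

Let $n=2$. The rotations in $P$ are generated by the rotation $R$ through $2\pi/k$, where $k\in\{2,4,6\}$. Thus $P=\langle R\rangle\cup\langle R\rangle S$, where $S$ is the identity or a reflection. Choose a nonzero $\mathbf v_1\in L$ fixed by $S$.

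- If $k=4$ or $6$, the orbit $P\mathbf v_1$ is the vertex set of a square or a regular hexagon. It has the required form with $\mathbf v_2=R\mathbf v_1$.
- If $k=2$, then $P=\{\pm I,\pm S\}$. Take for $\mathbf v_2\in L$ an eigenvector of $S$ independent of $\mathbf v_1$.

Let $n=3$, so that $P=\{\pm I\}\times P^+$ with $P^+\le\mathrm{SO}(3)$. If $P^+$ is trivial, any basis of $L$ works. The icosahedral group is excluded by its rotations of order $5$. Two cases remain.

- If $P^+$ is cyclic or dihedral, some rotation $R\ne I$ generates a normal subgroup. Its axis $\ker(R-I)$ and the perpendicular plane $\operatorname{im}(R-I)$ are $P$-stable and spanned by lattice vectors. Take $\mathbf v_3$ on the axis, and apply the case $n=2$ to the plane.
- If $P^+$ is the group of a tetrahedron or a cube, it permutes three perpendicular axes transitively and contains the half-turn about each. These axes therefore contain nonzero lattice vectors. The $P$-orbit of one such vector has the form $\{\pm\mathbf v_1,\pm\mathbf v_2,\pm\mathbf v_3\}$. ∎

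**Proof of Theorem 3.2.** Put $L=T(G)$, $P=P(G)$ and $\mathbf z=\frac1m\sum_l g_l(\mathbf 0)$. Left multiplication by $g\in G$ permutes the cosets of $T(G)$, and $g$ preserves averages. Hence $g(\mathbf z)-\mathbf z\in\frac1mL$, so
$$
g(\mathbf x)=\mathbf z+B(\mathbf x-\mathbf z)+\mathbf t\qquad\text{with } B\in P,\ \mathbf t\in\tfrac1mL.
$$

Apply Lemma B.1. For the first set, define $A$ by $A\mathbf v_i=\mathbf e_i$. For the second, do the same except that $A\mathbf v_2=\frac12\mathbf e_1+\frac{\sqrt3}2\mathbf e_2$. Let $\Phi$ be the image of the set, and let $\Gamma$ be the group of all linear maps permuting $\Phi$. Then $APA^{-1}\le\Gamma$.

In the first case, $\Gamma$ is the group of signed permutations. In the second, it is the symmetry group of a regular hexagon, times the sign change of $\mathbf e_3$ if $n=3$. (The pair $\pm\mathbf e_3$ is preserved because these are the only elements of $\Phi$ that are not sums of two others.) In both cases, $\Gamma$ is generated by orthogonal reflections and contains the reflection $s_\alpha$ in $\alpha^\perp$ for each $\alpha\in\Phi$.

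The $\mathbf v_i$ generate a sublattice of finite index in $L$. We can therefore choose an integer $N\ge1$ with $\frac1mAL\subseteq\Lambda:=\frac1N\mathbb Z\Phi$. The group $\Gamma\ltimes\Lambda$ is crystallographic. It is generated by reflections, since translation by $\alpha/N$ is $s_\alpha$ followed by the reflection $\mathbf x\mapsto s_\alpha\mathbf x+\alpha/N$. Moving its origin to $A\mathbf z$ gives the affine reflection group
$$
W_a=\{\mathbf x\mapsto A\mathbf z+C(\mathbf x-A\mathbf z)+\mathbf u\;:\;C\in\Gamma,\ \mathbf u\in\Lambda\}.
$$
It contains each $AgA^{-1}$, with $C=ABA^{-1}$ and $\mathbf u=A\mathbf t$. ∎

### B.2. Non-existence for $n\ge4$

We use two facts on finite real reflection groups (Humphreys, 1990, Thm. 1.12 and Ch. 2).

(a) The pointwise stabilizer of a subspace is generated by reflections.

(b) Suppose such a group has rank at most $4$, and every product of two reflections has order $1,2,3,4$ or $6$. Then its irreducible factors have types among $A_1,\dots,A_4,B_2,B_3,B_4,D_4,F_4,G_2$. Of these, only type $A_4$, the symmetric group on five letters, has order divisible by $5$.

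**Proof of Theorem 3.4.** Identify $\mathbb R^4$ isometrically with $\{\mathbf x\in\mathbb R^5:\sum x_i=0\}$, and let $L_0$ be the lattice of integer points of this hyperplane. The negative of the cyclic coordinate shift is an isometry $B_0$ of order $10$ that preserves $L_0$. Put $B=B_0\oplus I_{n-4}$ and $G=\langle B\rangle\ltimes(L_0\oplus\mathbb Z^{n-4})$.

Suppose that $AGA^{-1}\le W_a$. The finite reflection group $P(W_a)$ then contains $ABA^{-1}$, which has order $10$ and fixes a subspace of codimension $4$ pointwise. By (a), the pointwise stabilizer of that subspace is a reflection group of rank at most $4$. It preserves $T(W_a)$, so its traces are integers and (b) applies. Its order is divisible by $5$, so it is the symmetric group on five letters. That group has no element of order $10$, a contradiction. ∎

## C. Cramer Decomposition

### C.1. Approximation of Continuous Functions

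**Lemma C.1.** *Let $\mathbf p_1,\dots,\mathbf p_s$ lie in distinct $G$-orbits, and define*
$$
q_{\mathbf y}(\mathbf x)=\prod_{l=1}^m\sum_{k=1}^n\big(1-\cos\langle\mathbf b_k,\,g_l\mathbf x-\mathbf y\rangle\big),\qquad\eta_i=\prod_{j<i}q_{\mathbf p_j}.\tag{3}
$$
*Then $\eta_1=1,\eta_2,\dots,\eta_s$ are $G$-invariant trigonometric polynomials, and the matrix $(\eta_i(\mathbf p_j))$ is invertible.*

*Proof.* The $l$-th factor of $q_{\mathbf y}$ depends only on the coset $T(G)g_l$. Replacing $\mathbf x$ by $g\mathbf x$ with $g\in G$ permutes these cosets, so $q_{\mathbf y}$ is $G$-invariant. The $l$-th factor vanishes exactly when $g_l\mathbf x-\mathbf y\in T(G)$, so the zero set of $q_{\mathbf y}$ is the orbit $G\mathbf y$. Thus $\eta_i(\mathbf p_j)=0$ if and only if $j<i$, and the matrix is triangular with nonzero diagonal. ∎

**Lemma C.2.** *Let $f,\eta_1,\dots,\eta_r\in C_G(\mathbb R^n)$ and $\delta>0$. Put $D=D[\eta_1,\dots,\eta_r]$, and let $D_i$ be this determinant with $f$ in place of $\eta_i$. Then*
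$$
h_i:=\frac{D\,D_i}{D^2+\delta}\in C_K(\mathbb R^n)\qquad\text{and}\qquad f-\sum_{i=1}^r h_i\eta_i=\frac{\delta}{D^2+\delta}\,f.\tag{4}
$$

*Proof.* Each $w\in K$ permutes the cosets, say $Gw_jw=Gw_{\sigma(j)}$. Hence $\varphi(w_jw\mathbf x)=\varphi(w_{\sigma(j)}\mathbf x)$ for every $G$-invariant $\varphi$. Replacing $\mathbf x$ by $w\mathbf x$ therefore multiplies both $D$ and $D_i$ by $\operatorname{sgn}\sigma$. So $h_i$ is $K$-invariant, and it is continuous because its denominator is positive.

Let $M_{ji}=\eta_i(w_j\mathbf x)$ and $F_j=f(w_j\mathbf x)$. Cofactor expansion gives $D_i=(\operatorname{adj}(M)F)_i$. Cramer's identity $M\operatorname{adj}(M)F=DF$ holds whether or not $M$ is invertible. Since $w_1=\mathrm{id}$, its first entry reads $\sum_iD_i\eta_i=Df$. Multiplying by $D/(D^2+\delta)$ gives (4). ∎

**Proof of Theorem 3.3.** The group $K$ is countable, and each non-identity element fixes only a null set. Hence some point $\mathbf p$ has trivial stabilizer in $K$. The points $\mathbf p_j=w_j\mathbf p$ lie in distinct $G$-orbits, since $w_i\mathbf p=gw_j\mathbf p$ forces $w_i=gw_j$.

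Take $\eta_1,\dots,\eta_r$ from Lemma C.1. Their coset determinant $D$ is real-analytic and $D(\mathbf p)\ne0$, so $D\ne0$ almost everywhere. Given $f$, take $h_i$ from Lemma C.2. Then
$$
\int_\Omega\Big|f-\sum_{i=1}^r h_i\eta_i\Big|^2d\mathbf x=\int_\Omega\Big(\frac{\delta}{D^2+\delta}\Big)^2f^2\,d\mathbf x.\tag{5}
$$
The integrand on the right is at most $f^2$, and it tends to zero almost everywhere as $\delta\to0$. By dominated convergence, (2) holds for all small $\delta$. ∎

### C.2. Choice of Bases

**Proof of Proposition 4.1.** Sufficiency follows from (5) and dominated convergence, as above.

Conversely, suppose that $\eta=(\eta_1,\dots,\eta_r)$ has the approximation property. Let $\xi=(\xi_1,\dots,\xi_r)$ be the family constructed for Theorem 3.3, so that $D[\xi]\neq0$ almost everywhere. Choose $h^{(\nu)}_{il}\in C_K(\mathbb R^n)$ with
$$
\xi_i^{(\nu)}:=\sum_l h^{(\nu)}_{il}\eta_l\longrightarrow\xi_i\quad\text{in }L^2(\Omega),\qquad i=1,\dots,r.
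$$
Along a subsequence, these converge almost everywhere on $\Omega$, and hence on $\mathbb R^n$ by periodicity. Since the coefficients are $K$-invariant,
$$
\det\big(h^{(\nu)}_{il}\big)\,D[\eta]=D[\xi^{(\nu)}]\longrightarrow D[\xi]\quad\text{almost everywhere}.
$$
Thus $D[\eta]\ne0$ almost everywhere.

A shorter family could be padded with zero functions, and its determinant would then vanish identically. It therefore lacks the approximation property. ∎

### C.3. Uniform Approximation

For an affine reflection group, a closed chamber $\Delta$ meets each orbit exactly once (Bourbaki, 2002, Ch. V, §3.3). Write $\hat{\mathbf x}$ for the point of $\Delta$ in the orbit of $\mathbf x$. This folding map is continuous, because it is an isometry on each closed chamber and these chambers form a locally finite cover.

**Proof of Proposition 3.5.** The $G$-invariant trigonometric polynomials have frequencies in the reciprocal lattice. They are therefore spanned by a sequence $\phi_1,\phi_2,\dots$, which we scale so that $|\phi_\nu|\le2^{-\nu}$. Define
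$$
\kappa(\mathbf x,\mathbf y)=\sum_\nu\phi_\nu(\mathbf x)\phi_\nu(\mathbf y),\qquad\eta_i(\mathbf x)=\kappa(\mathbf x,w_i\hat{\mathbf x}).
$$
Each $\eta_i$ lies in $C_G(\mathbb R^n)$. Given $f\in C_G(\mathbb R^n)$ and $\delta>0$, put
$$
M_{ji}(\mathbf x)=\kappa(w_j\hat{\mathbf x},w_i\hat{\mathbf x}),\qquad F_j(\mathbf x)=f(w_j\hat{\mathbf x}),\qquad\mathbf h=(M+\delta I)^{-1}F.
$$
The matrix $M$ is positive semidefinite, so $\mathbf h$ is well defined, continuous and $K$-invariant.

Every $\mathbf x$ equals $gw_j\hat{\mathbf x}$ for some $g\in G$ and some $j$. The error $f(\mathbf x)-\sum_ih_i(\mathbf x)\eta_i(\mathbf x)$ is then the $j$-th entry, at $\mathbf x$, of
$$
E_\delta:=F-M\mathbf h=\delta(M+\delta I)^{-1}F.
$$

We claim that $F\perp\ker M$ at each point. If $M\mathbf u=0$, then
$$
0=\mathbf u^\top M\mathbf u=\sum_\nu\Big(\sum_ju_j\phi_\nu(w_j\hat{\mathbf x})\Big)^2.
$$
Hence $\sum_ju_j\phi(w_j\hat{\mathbf x})=0$ for every $G$-invariant trigonometric polynomial $\phi$. By Lemma C.1, applied to one point from each distinct orbit $Gw_j\hat{\mathbf x}$, some such $\phi$ agrees with $f$ at all the points $w_j\hat{\mathbf x}$. This proves the claim.

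On an eigenspace of $M$ with eigenvalue $\lambda>0$, the matrix $\delta(M+\delta I)^{-1}$ acts by $\delta/(\lambda+\delta)$. By the claim, $\|E_\delta(\mathbf x)\|$ decreases to zero at every $\mathbf x$ as $\delta$ decreases to zero. Dini's theorem makes the convergence uniform on $\Omega$, and periodicity makes it uniform on $\mathbb R^n$. ∎
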